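# The minimax price of double robustness for a constant treatment effect with two categorical scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on both a propensity score and a prognostic score removes confounding when either score is valid. We determine the cost of this protection when the scores are categorical, with $a$ and $b$ unordered levels and an unknown joint distribution. We assume a constant additive treatment effect, ignorability, strict positivity and bounded conditional second moments. With $N$ observations, the minimax mean squared error is of order $N^{-1}(1+a/N)$ if the first score is known to be valid, and $N^{-1}(1+b/N)$ if the second is. If it is known only that one of them is valid, we prove that the order is $N^{-1}(1+a/N)(1+b/N)$. All rates are capped at one. Thus, at $a=b=N^{3/2}$, each model allows an error of order $N^{-1/4}$, yet no estimator is uniformly consistent under both. Exact matching on both scores falls polynomially short of this limit. The limit is attained by matched triples, in which a unit receives a separate partner for each score. Triples also yield doubly robust confidence sets that are valid in finite samples. We further obtain the sharp rate when additional covariate records are available, and show that $\min(a,b)$ such records remove the price.

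## 1 Introduction

Observational studies with many covariates usually adjust for a summary of them. Two kinds of summary suffice. A balancing score, such as the propensity score, carries everything the covariates say about treatment (Rosenbaum and Rubin, 1983). A prognostic score carries everything they say about the untreated outcome (Hansen, 2008). An investigator often has a candidate of each kind and is sure of neither.

Leacy and Stuart (2014) studied matching on both candidates. Antonelli, Cefalu, Palmer and Agniel (2018) showed that this strategy is doubly robust. Their Theorem 1 says that treatment remains ignorable when a valid score of either kind is paired with any other function of the covariates. It places no restriction on how treatment or outcome depends on the scores. Their Theorem 2 gives a rate of convergence for sparse generalized linear score models, and Yang and Zhang (2023) developed distribution theory in fixed dimension. These results leave two questions about the unrestricted principle. Does an investigator lose accuracy by not knowing which score is valid? Is matching on both scores at once the best response to that uncertainty?

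Later work suggests that little or nothing is lost. Root-$N$ estimation is possible under a sufficiently sparse outcome model alone (Athey, Imbens and Wager, 2018) or a sufficiently sparse propensity model alone (Wang and Shah, 2020). Liu, Wang and Wang (2023) obtained that rate at the same sparsity without knowing which model holds. When only the errors of two preliminary fits are restricted, the usual doubly robust estimators are minimax optimal (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). We know of no earlier result in which the union of a propensity model and an outcome model has a polynomially slower minimax rate than each of them.

We study scores that are categorical and have many levels. In insurance claims, for example, one hypothesis may be that treatment depends on the covariates only through the prescriber. Another may be that prognosis depends on them only through a combination of diagnosis and procedure codes. The closest work is that of Zeng, Balakrishnan, Han and Kennedy (2024), who considered one categorical confounder with $d$ levels. Under a homogeneous effect they obtained mean squared error of order $1/N+d/N^2$. For two scores with $a$ and $b$ levels, applying their approach to the cross-classification gives the doubly robust rate $1/N+ab/N^2$.

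This paper finds the best possible rate. Suppose that the effect is constant and additive, that treatment is ignorable and strictly positive, and that conditional second moments are bounded. With $N$ complete records and $m\ge0$ further records of the covariates alone, the doubly robust minimax mean squared error is of order

$$
\min\left\{1,\ \frac1N+\frac{a+b}{N^2}+\frac{ab}{N^2(N+m)}\right\}.
$$

The last term is the price of double robustness, since it is absent when the valid score is known. The lower bound applies to all estimators, and the two bounds agree up to constants for all $N,m,a,b$. The upper bound comes from *triple matching*, which gives a unit one partner on each score and does not require any two units to agree on both. We also prove that exact matching on both scores cannot improve on $1/N+ab/N^2$, examine varying effects, and construct finite-sample confidence sets.

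## 2 Methodology and minimax results

### 2.1 Notation and framework

We observe $N\ge1$ independent copies of $(Y,W,X)$, where $W$ is a binary treatment, $Y=Y(W)$ is the outcome and $X$ contains the covariates. We may also observe $m\ge0$ further independent copies of $X$. The candidate scores are given functions of $X$,

$$
U\in\{1,\dots,a\},\qquad V\in\{1,\dots,b\}.
$$

We call a value of $(U,V)$ a *cell*. Every cell corresponds to at least one point of the covariate space, but the distribution of $X$ is arbitrary and unknown. Write $\varphi(X)=P(W=1\mid X)$ and $\Psi(X)=E\{Y(0)\mid X\}$. Fix $\eta\in(0,1/4]$, and consider the following assumptions.

*Ignorability:* $\{Y(0),Y(1)\}\perp W\mid X$.

*Constant effect:* $Y(1)=Y(0)+\tau$.

*Positivity:* $\eta\le\varphi(X)\le1-\eta$.

*Scale:* $|\tau|\le1$ and $E\{Y(0)^2\mid X\}\le1$.

Among the laws satisfying all four, let

$$
\mathcal P_w=\{P: W\perp X\mid U\},\qquad \mathcal P_y=\{P:Y(0)\perp X\mid V\}.
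$$

We call $U$ *valid* if $W\perp X\mid U$, and $V$ *valid* if $Y(0)\perp X\mid V$. Different levels of a score need not be related in any way. The minimax risk over a class $\mathcal P$ is

$$
R(\mathcal P)=\inf_{\widehat\tau}\ \sup_{P\in\mathcal P}E_P(\widehat\tau-\tau)^2,
$$

where estimators may be randomized and may use all of $X$.

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\eta$ unless stated otherwise. We write $\wedge$ and $\vee$ for minimum and maximum.

### 2.2 Double robustness of matched triples

A *triple* is an ordered set $(i,j,k)$ of distinct units with

$$
U_j=U_i\qquad\text{and}\qquad V_k=V_i.
$$

Thus $j$ is a propensity partner of $i$ and $k$ is a prognostic partner. Partners are chosen without looking at treatments or outcomes. For each triple, define

$$
G=(W_i-W_j)(Y_i-Y_k),\qquad D=(W_i-W_j)(W_i-W_k). \tag{1}
$$

**Theorem 1:** *Assume ignorability, a constant effect, and that at least one score is valid. Given the covariates, $G-\tau D$ is symmetric about zero for every triple. Moreover $D\in\{0,1\}$, and under positivity the conditional probability that $D=1$ is at least $\eta^2$.*

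The proof is in Appendix A. The mechanism is visible in the conditional mean, which factors whether or not either score is valid:

$$
E(G-\tau D\mid X_i,X_j,X_k)=\{\varphi(X_i)-\varphi(X_j)\}\{\Psi(X_i)-\Psi(X_k)\}. \tag{2}
$$

A valid $U$ makes the first factor vanish, and a valid $V$ makes the second vanish.

Equation (2) is the residual product of Robinson (1988) and Robins, Mark and Newey (1992), with each regression estimated from a single observation. Using separate observations for the two regressions is the idea of double cross-fitting (Newey and Robins, 2018; McClean, Balakrishnan, Kennedy and Wasserman, 2024). Borovičková and Shimer (2017) use a similar arrangement of records to measure sorting between workers and firms.

### 2.3 Definition of the triple matching estimator

Using only the scores, select disjoint triples one at a time until no more can be formed. Any selection rule will do. Let $T$ be the number selected, and let $(G_l,D_l)$ be the quantities (1) for the $l$th triple. The triple matching estimator is

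$$
\widehat\tau=\frac{\sum_{l=1}^T G_l}{\sum_{l=1}^T D_l}, \tag{3}
$$

truncated to $[-1,1]$ and set to zero if the denominator is not positive. It has no tuning parameter.

When $m>0$, we modify it so that covariate records can take part in triples. Put

$$
n=(N+m)\wedge\{N\vee(a\wedge b)\},\qquad \pi=\frac{N}{2n},
$$

and draw independent Bernoulli$(\pi)$ variables $I_1,\dots,I_n$. If $\sum_iI_i>N$, return zero. Otherwise, without inspecting the data, place complete records in the positions with $I_i=1$ and fill the other positions with unused records of either kind.

Form triples among these $n$ positions as before, ignoring the $I_i$. Replace $G$ by

$$
G=\frac{I_i}{\pi}W_iY_i-\frac{I_iI_k}{\pi^2}W_iY_k-\frac{I_iI_j}{\pi^2}W_jY_i+\frac{I_jI_k}{\pi^2}W_jY_k. \tag{4}
$$

Define $D$ by substituting $W$ for $Y$ in (4), and compute (3). The last term of (4) needs only the covariates of the middle unit $i$.

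### 2.4 The price of double robustness

**Theorem 2:** *For all $N,a,b\ge1$ and $m\ge0$, the classes of Section 2.1 satisfy*

$$
R(\mathcal P_w)\asymp1\wedge\left(\frac1N+\frac a{N^2}\right),\qquad
R(\mathcal P_y)\asymp1\wedge\left(\frac1N+\frac b{N^2}\right), \tag{5}
$$

*and*

$$
R(\mathcal P_w\cup\mathcal P_y)\asymp r_{N,m}:=1\wedge\left(\frac1N+\frac{a+b}{N^2}+\frac{ab}{N^2(N+m)}\right). \tag{6}
$$

*The estimator of Section 2.3 attains (6). The lower bounds continue to hold if every cell probability is required to lie between $0.98/(ab)$ and $1.02/(ab)$.*

The rate in (5) is the one achieved by Zeng et al. (2024), and we include it as a benchmark. The main result is (6), which has three consequences.

First, for $m=0$ the two single-score inflation factors multiply:

$$
r_{N,0}=1\wedge\frac1N\left(1+\frac aN\right)\left(1+\frac bN\right).
$$

If either score has $O(N)$ levels, double robustness costs only a constant factor relative to the harder single model. If $N^{1+\epsilon}\le a,b\le N^{2-\epsilon}$ for some $\epsilon>0$, it costs a power of $N$.

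Second, the whole price comes from deciding which score is valid. One of the two single-score estimates always has the accuracy given in (5). The data can therefore locate $\tau$ near one of two numbers while being unable to choose between them.

Third, covariate records remove the price. When $a\vee b=o(N^2)$, the union has the same rate as the harder single model if and only if $a\wedge b=O(N+m)$. This is so even though such records do not improve either rate in (5).

*Sketch of the proof of Theorem 2:* Take $m=0$. For every distribution of the scores, the sample is likely to contain at least a constant multiple of $N^3/\{(a\vee N)(b\vee N)\}$ disjoint triples when this number is large. Theorem 1 then gives the upper bound.

For the lower bound, view each unit as an edge joining its level of $U$ to its level of $V$. We construct a prior on $\mathcal P_w$ with effect zero and a prior on $\mathcal P_y$ with effect $t$. They give exactly the same distribution to the data on any connected component that is a star. In a graph without cycles, information about $t$ can then come only from components containing a path of three edges. When the graph is sparse, these contribute divergence of order at most $t^2N^3/(ab)$. Appendix B gives the full argument.

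### 2.5 Limits of matching on both scores at once

Call an estimator *cell-based* if it uses $X$ only through $(U,V)$ and its distribution, given the data, is unchanged by every permutation of the $ab$ cells. The class includes stratification on the cells and regression with cell fixed effects. It also includes the estimator of Antonelli et al. (2018), with any number of matches, when calipers force exact agreement on both scores.

**Theorem 3:** *Let $a,b\ge2$ and $m\ge0$. The minimax risk among cell-based estimators is of order*

$$
1\wedge\left(\frac1N+\frac{ab}{N^2}\right),
$$

*both over $\mathcal P_w\cup\mathcal P_y$ and over $\mathcal P_w\cap\mathcal P_y$.*

Appendix C contains the proof. Exact matching on the pair thus incurs this error even when both scores are valid. Table 1 compares the three rates.

| Setting | Mean squared error | Root-$N$ rate if and only if | Uniformly consistent if and only if |
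|---|---|---|---|
| Valid score known | $1/N+d/N^2$ | $d=O(N)$ | $d=o(N^2)$ |
| Valid score unknown, triple matching (optimal) | $1/N+d^2/N^3$ | $d=O(N)$ | $d=o(N^{3/2})$ |
| Best cell-based estimator | $1/N+d^2/N^2$ | $d=O(N^{1/2})$ | $d=o(N)$ |

*Table 1: Worst-case rates for $a=b=d$ and $m=0$, each capped at one.*

### 2.6 Implications of effect modification

A constant effect is a stronger assumption than the single prognostic score assumed by Antonelli et al. (2018), although their simulations use a constant effect. We now drop it and let $\tau=E\{Y(1)-Y(0)\}$.

**Theorem 4:** *Assume ignorability, positivity and $E\{Y(w)^2\mid X\}\le1$ for $w=0,1$. Suppose that either $W\perp X\mid U$, or $Y(w)\perp X\mid V$ for both values of $w$. There is an estimator, the same in both cases, with*

$$
E(\widehat\tau-\tau)^2\le C\left\{\frac1N+\frac{(a+b)^2}{N^2}\right\}.
$$

The estimator is a double cross-fitted augmented weighting estimator, analyzed in Appendix D. For varying effects and one confounder with $d$ levels, Zeng et al. (2024) proved a lower bound of order $1/N+d^2/(N\log N)^2$, in the range $d\lesssim N\log N$. Comparing the two bounds shows that the price of double robustness is then at most a factor of order $\log^2N$. The polynomial price in Theorem 2 arises because a constant effect can be estimated even when most units have no match.

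### 2.7 Confidence sets

Antonelli et al. (2018) leave open the limiting distribution of their estimator. For matched triples on categorical scores, the symmetry in Theorem 1 permits inference without one. Take $m=0$, let $z=\{2\log(2/\alpha)\}^{1/2}$, and define

$$
\mathcal C=\left\{t\in\mathbb R:\ \Big|\sum_{l=1}^T(G_l-tD_l)\Big|\le z\Big\{\sum_{l=1}^T(G_l-tD_l)^2\Big\}^{1/2}\right\}.
$$

**Theorem 5:** *Let $0<\alpha\le1/4$ and $m=0$.*

*(a) Under ignorability, a constant effect and at least one valid score, $P(\tau\in\mathcal C)\ge1-\alpha$ for every $N$.*

*(b) Uniformly over $\mathcal P_w\cup\mathcal P_y$, the expected squared diameter of $\mathcal C\cap[-1,1]$ is at most $Cr_{N,0}$, where $C$ depends on $\alpha$ and $\eta$.*

*(c) Every confidence set with coverage $1-\alpha$ throughout $\mathcal P_w\cup\mathcal P_y$ has worst-case expected squared diameter at least $cr_{N,0}$.*

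Part (a) needs neither positivity nor a moment condition. It uses the classical argument for self-normalized sums of symmetric variables (Efron, 1969). The proof is in Appendix E.

## 3 Discussion

For two categorical scores and a constant effect, double robustness of identification does not guarantee that the single-model accuracy can be retained. Part of the loss from exact matching on both scores is avoidable, and triples recover it. The remainder is unavoidable without further information. The laws responsible have nearly uniform, nearly independent scores. Their slight dependence is what covariate records reveal.

Our lower bounds use the freedom of treatment and outcome to vary arbitrarily across levels. They do not apply to the sparse models with known links in Theorem 2 of Antonelli et al. (2018).

The upper bound does extend to approximate scores. Retain the four assumptions of Section 2.1. Suppose that $\varphi$ varies by at most $\delta_w$ within levels of $U$, and $\Psi$ by at most $\delta_y$ within levels of $V$. Appendix B.1 shows that the risk of triple matching is then at most $C(r_{N,m}+\delta_w^2\delta_y^2)$. In particular, continuous scores fitted on an independent sample can be truncated to $[-1,1]$ and rounded to a grid of width $1/N$. Given the fits, the resulting root mean squared error is at most

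$$
C\big(N^{-1/2}+\|\widehat\varphi-\varphi\|_\infty\|\widehat\Psi-\Psi\|_\infty\big).
$$

We have not optimized constants or evaluated the method numerically. Disjoint triples give finite-sample inference, but they use few of the available comparisons when levels are well populated.

## Appendix A. Proof of Theorem 1

Since $Y=Y(0)+\tau W$,

$$
G-\tau D=(W_i-W_j)\{Y_i(0)-Y_k(0)\}.
$$

Condition on the covariates. By ignorability and independence of the units, the variables $W_i,W_j,Y_i(0),Y_k(0)$ are independent. This gives (2) whenever the means exist.

If $U$ is valid, then $W_i$ and $W_j$ have the same conditional law, so the first factor is symmetric. If $V$ is valid, the same reasoning applies to the second factor. A product of two independent variables is symmetric if either one is.

Finally, $D$ is the indicator of the event $W_j=W_k\ne W_i$. Whatever the value of $W_i$, this event has conditional probability at least $\eta^2$. ∎

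## Appendix B. Proof of Theorem 2

### B.1 Upper bounds

The bounds are trivial for $N\le2$, so assume $N\ge3$.

**Result 1:** *Consider $n\ge3$ independent copies of $(U,V)$ with any distribution, and put $\kappa=n^3/\{(a\vee n)(b\vee n)\}$. The size $T$ of any maximal family of disjoint triples satisfies $P(T<c\kappa)\le C/\kappa$. Hence, for $x\ge1$,*

$$
E\{1\wedge(x/T)\}\le Cx/\kappa. \tag{7}
$$

*Proof:* Let $T^*$ be the largest possible number of disjoint triples. The $3T$ units of a maximal family meet every triple of a largest family, so $T\ge T^*/3$.

Put $A=8(a\vee n)$ and $B=8(b\vee n)$. For this proof only, split each level $u$ at random into $\lceil A\,P(U=u)\rceil$ equally likely sublevels. There are at most $2A$ sublevels, each of probability at most $1/A$. Those of probability below $1/(8A)$ have total probability at most $1/4$. Split the levels of $V$ in the same way using $B$, and call the refined scores $U'$ and $V'$.

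With probability at least $1/2$, the two sublevels of unit 1 have probabilities at least $1/(8A)$ and $1/(8B)$. Therefore

$$
P(U_2'=U_1',\ V_3'=V_1')\ge\frac1{128AB}.
$$

On this event, units 1, 2 and 3 occupy at most two sublevels of each score. The conditional probability that some other unit occupies one of these sublevels is at most $n(2/A+2/B)\le1/2$. If none does, call the triple isolated.

Two isolated triples either have the same members or are disjoint. A set of three units has six orderings, so

$$
ET^*\ge\frac{n(n-1)(n-2)}{6\cdot256\,AB}\ge c\kappa.
$$

Let $T^*_{(i)}$ be the value of $T^*$ when unit $i$ is deleted. The difference $T^*-T^*_{(i)}$ is zero or one, and it is zero unless $i$ belongs to a fixed largest family. The Efron–Stein inequality gives

$$
\operatorname{Var}(T^*)\le E\sum_i(T^*-T^*_{(i)})^2\le3ET^*.
$$

Hence $P(T^*<ET^*/2)\le12/ET^*$, which proves the first claim. Splitting according to whether $T<c\kappa$ gives (7). ∎

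We treat the two versions of the estimator together. The version based on (1) is the case $n=N$, $\pi=1$ of (4). For the other version, we analyze the ideal estimator computed from $n$ independent complete records and independent indicators $I_i$. It can be coupled to equal the actual estimator unless $\sum_iI_i>N$. By Chebyshev's inequality this event has probability at most $2/N$, so it adds at most $8/N$ to the risk.

Condition on the covariates and the selected triples, and put $\varepsilon_l=G_l-\tau D_l$. The pairs $(\varepsilon_l,D_l)$ are independent. By linearity, $\varepsilon_l$ is expression (4) with $Y(0)$ in place of $Y$. Averaging (4) over the indicators recovers (1). Thus $ED_l\ge\eta^2$, and (2) gives $|E\varepsilon_l|\le\delta$. Here $\delta=0$ on $\mathcal P_w\cup\mathcal P_y$, and $\delta=\delta_w\delta_y$ in the setting of Section 3.

Each of the four terms of $\varepsilon_l$ and of $D_l$ has $L^2$ norm at most $1/\pi$. Both variables therefore have second moment at most $16/\pi^2$. For $T\ge1$ we obtain

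$$
P\Big(\sum_lD_l<\frac{\eta^2T}2\Big)\le\frac{64}{\eta^4\pi^2T},\qquad
E\Big(\sum_l\varepsilon_l\Big)^2\le\frac{16T}{\pi^2}+T^2\delta^2. \tag{8}
$$

Outside the event in (8), $|\widehat\tau-\tau|\le2|\sum_l\varepsilon_l|/(\eta^2T)$. The error is never larger than 2. The conditional risk is thus at most $C\{1\wedge(\pi^2T)^{-1}\}+C\delta^2$, and (7) yields

$$
E(\widehat\tau-\tau)^2\le C\left\{\frac{(a\vee n)(b\vee n)}{N^2n}+\frac1N+\delta^2\right\}.
$$

If $a\wedge b\le N$, then $n=N$ and the first term equals $(a\vee b\vee N)/N^2$. Otherwise $n=(N+m)\wedge a\wedge b$, and the first term equals

$$
\frac{ab}{N^2n}=\frac{ab}{N^2(N+m)}\vee\frac{a\vee b}{N^2}.
$$

This proves the upper bound in (6). Replacing $V$, or $U$, by a constant gives the upper bounds in (5).

### B.2 Tools for the lower bounds

We compare two priors built from random signs, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Write TV for total variation distance and KL for Kullback–Leibler divergence.

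**Result 2:** *Suppose that two priors on $\mathcal P$ are supported on laws with $\tau=0$ and $\tau=t$, respectively. Suppose that the resulting data distributions satisfy $\mathrm{TV}(\bar P_0,\bar P_1)\le1/4$. Then $R(\mathcal P)\ge3t^2/16$. Also, every confidence set with coverage at least $3/4$ on $\mathcal P$ has worst-case expected squared diameter at least $t^2/4$.*

*Proof:* Since $x^2+(x-t)^2\ge t^2/2$, the average of the two Bayes risks is at least $(t^2/4)(1-\mathrm{TV})$. Under $\bar P_0$, the confidence set contains $0$ with probability at least $3/4$ and contains $t$ with probability at least $1/2$. It therefore contains both with probability at least $1/4$. ∎

We use one covariate value in each cell, so that we may identify $X$ with $(U,V)$. Dividing all outcomes by 3 changes only constants, so it is enough to construct laws with $E\{Y(0)^2\mid X\}\le9$. Throughout, $0<t\le10^{-3}$, and treatment is coded by $s=2W-1$. The symbols $\sigma$ and $\rho$ also denote signs.

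Let $p(\sigma,s)=(1+\sigma s/3)/4$. For any two functions $F_1$ and $F_{-1}$, define the affine extension

$$
F_x=\frac{1+x}2F_1+\frac{1-x}2F_{-1}.
$$

Under $p$ we have $E(3\sigma\mid s)=s$, so

$$
\sum_\sigma p(\sigma,s)F_{3\sigma}=\tfrac12F_s=\sum_\sigma p(\sigma,s)F_s. \tag{9}
$$

Suppose that $F_{\pm1}$ are probability densities and that $|F_{\pm1}/F^*-1|\le4t$ for some positive function $F^*$. Then

$$
|F_x/F^*-1|\le12t\quad(|x|\le3),\qquad |F_s/F_{3\sigma}-1|\le25t. \tag{10}
$$

In particular $F_{\pm3}$ are probability densities. Bounding KL by the chi-square divergence gives $\mathrm{KL}(F_s\,\|\,F_{3\sigma})\le625t^2$.

Finally, let $h$ be the standard logistic density. It satisfies $|h'|\le h$ and $|h''|\le h$, and hence $h(y+x)\le e^{|x|}h(y)$. Any density bounded by $2h$ has second moment less than 9.

### B.3 Lower bound for one score

Put $H_s(y)=h(y-ts/2)$. Then (10) holds with $F^*=h$. Define two laws of $(\sigma,s,y)$ by

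$$
J_0=p(\sigma,s)H_{3\sigma}(y),\qquad J_1=p(\sigma,s)H_s(y).
$$

Regard $\sigma$ as the covariate. Both laws have propensity score $1/3$ or $2/3$. Under $J_0$, the outcome is independent of treatment given $\sigma$, and we take $\tau=0$. Under $J_1$, the variable $Y(0)=Y-tW$ has density $h(y+t/2)$ independently of $(\sigma,s)$, and $\tau=t$. In both cases the conditional density of $Y(0)$ is at most $2h$. By (9), the two laws give the same distribution to $(s,y)$.

Let $(U,V)$ be uniform on the cells, and attach independent uniform signs to the $L=a$ levels of $U$. Under hypothesis $j$, draw each unit's $(s,y)$ from $J_j$ conditionally on the sign of its level. Every resulting law is in $\mathcal P_w$.

The covariates have the same distribution under both hypotheses. Given the covariates, the data from different levels are independent under each mixture. A level containing one complete record contributes no divergence. By convexity, a level containing $k\ge2$ complete records contributes at most $625kt^2$.

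The expected number of complete records that share a level with another is at most $N\wedge(N^2/L)$. Therefore

$$
\mathrm{KL}(\bar P_1\,\|\,\bar P_0)\le625t^2\{N\wedge(N^2/L)\}. \tag{11}
$$

Choose $t^2=10^{-6}[1\wedge\{N^{-1}\vee(L/N^2)\}]$. Pinsker's inequality and Result 2 give the lower bound for $\mathcal P_w$. Attaching the signs to the levels of $V$ instead gives laws in $\mathcal P_y$, and proves the other lower bound in (5).

### B.4 Lower bound when the valid score is unknown

Put $M=N+m$. If $M>(a\wedge b)/4$, then $ab/(N^2M)\le4(a\vee b)/N^2$, and the lower bound in (6) follows from (5). We may therefore assume

$$
M\le(a\wedge b)/4.
$$

By (5) and Result 2, it is enough to construct two priors with $\mathrm{TV}(\bar P_0,\bar P_1)\le1/4$ for

$$
t^2=10^{-6}\left(1\wedge\frac{ab}{N^2M}\right). \tag{12}
$$

The scores will follow a two-community block model, whose description on trees is familiar from Mossel, Neeman and Sly (2015). Factoring a mixture over components of a graph on the sample is also used by Shen, Gao, Witten and Han (2020). The construction specific to our problem is the pair of laws in Step 1.

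**Step 1: Two laws that agree when either sign is hidden.** For $\rho=\pm1$, let

$$
g_\rho(y)=\frac{h(y+t/2)+h(y-t/2)}2+\rho\,\frac{h(y+t/2)-h(y-t/2)}{4t}.
$$

This function integrates to one. The mean value theorem gives $0.7h\le g_\rho\le1.3h$ and $|g_\rho'|\le1.3h\le2g_\rho$.

For $s=\pm1$, define a density of $(\rho,y)$ by

$$
q_s(\rho,y)=\frac{1+2ts\rho}2\,g_\rho(y-ts/2).
$$

Its ratio to $g_\rho(y)/2$ lies between $(1-2t)e^{-t}$ and $(1+2t)e^t$, so (10) applies. Direct calculation gives

$$
\sum_\rho q_x(\rho,y)=h(y),\qquad \int q_x(\rho,y)\,dy=\frac{1+2tx\rho}2 \tag{13}
$$

for $x=\pm1$, and hence for all $x$. Define

$$
K_0(\sigma,\rho,s,y)=p(\sigma,s)\,q_{3\sigma}(\rho,y),\qquad
K_1(\sigma,\rho,s,y)=p(\sigma,s)\,q_s(\rho,y).
$$

Regard $(\sigma,\rho)$ as the covariates. These laws have the following properties.

1. Under $K_0$, treatment is independent of $(\rho,Y)$ given $\sigma$. Thus $\sigma$ is a balancing score, the propensity score is $1/3$ or $2/3$, and we may take $Y(0)=Y(1)=Y$.

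2. Under $K_1$, the variable $Y(0)=Y-tW$ has density $g_\rho(y+t/2)$ given $(\sigma,\rho,s)$. Thus treatment is ignorable, $\rho$ is a prognostic score, and $\tau=t$. The odds of treatment are $2^\sigma(1+2t\rho)/(1-2t\rho)$, which lie in $[1/3,3]$.

3. Under both laws the conditional density of $Y(0)$ is at most $2h$. Also $\mathrm{KL}(K_1\,\|\,K_0)\le625t^2$, by (10).

4. By (13) and (9), respectively,
$$
\sum_\rho K_0=\sum_\rho K_1,\qquad \sum_\sigma K_0=\sum_\sigma K_1. \tag{14}
$$

5. By (13), the distribution of $(\sigma,\rho)$ under $K_j$ is $(1+c_j\sigma\rho)/4$, where $c_0=6t$ and $c_1=2t/3$. Each sign is uniform under both laws.

**Step 2: The priors.** Take signs $\sigma_1,\dots,\sigma_a$ and $\rho_1,\dots,\rho_b$, with averages $\bar\sigma$ and $\bar\rho$. Under hypothesis $j$, let a complete record $(u,v,s,y)$ have density

$$
\frac{4K_j(\sigma_u,\rho_v,s,y)}{ab\,(1+c_j\bar\sigma\bar\rho)}.
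$$

Property 5 shows that this is a probability density and that every cell probability lies between $0.98/(ab)$ and $1.02/(ab)$. By properties 1–3, the law belongs to $\mathcal P_w$ with $\tau=0$ when $j=0$, and to $\mathcal P_y$ with $\tau=t$ when $j=1$.

Give the signs the prior whose density relative to independent uniform signs is $(1+c_j\bar\sigma\bar\rho)^M/Z_j$. Below, $E_{\sigma,\rho}$ denotes expectation under independent uniform signs. The normalizing constant satisfies

$$
Z_j\le E_{\sigma,\rho}\,e^{Mc_j\bar\sigma\bar\rho}
\le E_\rho\, e^{M^2c_j^2\bar\rho^2/(2a)}
\le\left(1-\frac{c_j^2M^2}{ab}\right)^{-1/2}\le1.01.
$$

The second inequality uses $\cosh x\le e^{x^2/2}$. For the third, write $e^{x^2/2}=Ee^{x\xi}$ with $\xi$ standard normal, and use the same bound again.

This prior cancels the factors $1+c_j\bar\sigma\bar\rho$ in the likelihood. The mixture $\bar P_j$ has density $Z_j^{-1}(ab)^{-M}\Lambda_j$, where

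$$
\Lambda_j=E_{\sigma,\rho}\left[\prod_{i=1}^N4K_j(\sigma_{u_i},\rho_{v_i},s_i,y_i)\prod_{i=N+1}^M(1+c_j\sigma_{u_i}\rho_{v_i})\right]. \tag{15}
$$

**Step 3: Comparison on a forest.** Form the bipartite multigraph whose vertices are the levels of the two scores, with an edge $(u_i,v_i)$ for each of the $M$ records. Call edge $i$ complete if $i\le N$. Fix the graph and suppose that it is a forest. Two parallel edges count as a cycle.

Then $\Lambda_j$ is a probability density in $(s_i,y_i)_{i\le N}$, generated as follows. Root each tree and give the root a uniform sign. Along each edge, draw the child's sign and $(s,y)$ from $K_j$ conditionally on the parent's sign. This conditional density is $2K_j$. Finally, discard all signs, and discard $(s,y)$ on the incomplete edges. Before discarding, a tree with $k$ edges has joint density $2^{-(k+1)}\prod4K_j$, in agreement with (15).

An incomplete edge ending in a leaf can be deleted without changing (15), because its factor averages to one over the sign of that leaf. Delete such edges repeatedly. In the remaining forest, every edge that ends in a leaf is complete. The density $\Lambda_j$ factors over the components of this forest.

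Suppose a component is a star, possibly a single edge. All its edges are complete. Averaging over the signs of the leaves and using (14) shows that its factor is the same for $j=0$ and $j=1$.

For any other component, use the sequential description. The root sign has the same law under both hypotheses, and each parent sign is marginally uniform. By the chain rule, each edge contributes $\mathrm{KL}(K_1\,\|\,K_0)$ before variables are discarded. Discarding cannot increase the divergence. Let $\Gamma$ be the number of edges in the remaining components that are not stars. Then

$$
\mathrm{KL}(\Lambda_1\,\|\,\Lambda_0)\le625t^2\,\Gamma. \tag{16}
$$

**Step 4: Counting cycles and paths.** Let $P_*$ and $E_*$ refer to $M$ independent uniform cells. This is the measure $(ab)^{-M}$ that appears in the mixture densities.

A cycle of length $2\ell$ requires a sequence of $2\ell$ distinct records with $\ell$ coincidences in $U$ and $\ell$ coincidences in $V$. For a given sequence this has probability $(ab)^{-\ell}$. Hence

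$$
P_*(\text{the graph is not a forest})\le\sum_{\ell\ge1}\left(\frac{M^2}{ab}\right)^\ell\le\frac1{15}.
$$

In a tree that is not a star, every edge lies on a path of length at least three between two leaves. This is immediate for an edge with no leaf endpoint. For an edge ending in a leaf, the inner endpoint has a neighbor that is not a leaf, and the path can be continued through that neighbor. Thus each edge counted by $\Gamma$ lies on a path of some length $\ell\ge3$ whose first and last edges are complete.

There are at most $N^2M^{\ell-2}$ sequences of distinct records with complete ends. To form a path, consecutive records must agree alternately in $U$ and $V$, in one of two patterns. For a given pattern, the $\ell-1$ coincidences are independent and include at least one of each kind. Setting $\Gamma=0$ when the graph is not a forest, we obtain

$$
E_*\Gamma\le\sum_{\ell\ge3}\ell\,N^2M^{\ell-2}\,\frac{2}{ab\,(a\wedge b)^{\ell-3}}
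\le\frac{2N^2M}{ab}\sum_{\ell\ge3}\ell\,4^{3-\ell}
\le\frac{9N^2M}{ab}. \tag{17}
$$

**Step 5: Conclusion.** Integrate the minimum of the two mixture densities over forests. Pinsker's inequality, Jensen's inequality and (16) give

$$
\begin{aligned}
1-\mathrm{TV}(\bar P_0,\bar P_1)
&\ge\frac1{1.01}\,E_*\big[\mathbf 1_{\text{forest}}\{1-\mathrm{TV}(\Lambda_0,\Lambda_1)\}\big]\\
&\ge\frac1{1.01}\left\{\frac{14}{15}-\Big(\frac{625}2\,t^2E_*\Gamma\Big)^{1/2}\right\}.
\end{aligned}
$$

By (12) and (17), the square root is less than $0.06$. The right side therefore exceeds $3/4$, and Result 2 completes the proof. ∎

## Appendix C. Proof of Theorem 3

*Upper bound.* For a measurable set $A$, ignorability gives

$$
P\{W=1,\ Y(0)\in A\mid X\}=\varphi(X)\,P\{Y(0)\in A\mid X\}.
$$

On $\mathcal P_w\cup\mathcal P_y$, one of the two factors is a function of $(U,V)$. Taking conditional expectations yields $Y(0)\perp W\mid(U,V)$, as in Theorem 1 of Antonelli et al. (2018).

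We may therefore replace $X$ by $(U,V)$, and the other assumptions are inherited. The cell is then a valid balancing score with $ab$ levels. Apply (3) with the cell as the first score and a constant as the second, selecting triples in the order of the unit indices. This estimator is cell-based, and Theorem 2 gives the stated risk.

*Lower bound.* Choose disjoint sets $A_+,A_-$ of $\lfloor a/2\rfloor$ levels of $U$ each, and disjoint sets $B_+,B_-$ of $\lfloor b/2\rfloor$ levels of $V$ each. Put $L=\lfloor a/2\rfloor\lfloor b/2\rfloor\ge ab/9$. Label the cells of $A_+\times B_+$ by $(l,1)$ and those of $A_-\times B_-$ by $(l,-1)$, for $l=1,\dots,L$. Let the covariate be uniform on these $2L$ cells.

For $\omega\in\{-1,1\}^L$, give cell $(l,\zeta)$ the sign $\omega_l\zeta$, and generate $(s,y)$ from $J_j$ conditionally on that sign. When all $\omega_l=1$, the sign is a function of $U$ alone and also of $V$ alone. This law lies in $\mathcal P_w\cap\mathcal P_y$.

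Every other $\omega$ is obtained from this one by permuting cells. A cell-based estimator therefore has the same distribution under this law as under the mixture with $\omega$ uniform. The proof of (11) applies to the two mixtures, with $l$ playing the role of the level. The choice of $t$ made there, together with the Bayes risk bound in Result 2, proves the claim. ∎

## Appendix D. Proof of Theorem 4

It is enough to estimate $EY(1)$, since $EY(0)$ is handled in the same way. Put $n=N/8$. From the first half of the data, take two disjoint training samples with independent Poisson$(n)$ sizes. Return zero if their total size exceeds $N/2$, an event of probability at most $4/N$. We truncate the final estimate to $[-1,1]$, so it suffices to analyze the ideal procedure with unrestricted Poisson samples.

Let $n_{uw}$ count the units with $U=u$ and $W=w$ in the first training sample, and put

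$$
\widehat\alpha_u=1+\frac{n_{u0}}{n_{u1}+1}.
$$

Let $\widehat\mu_v$ be the mean treated outcome at $V=v$ in the second training sample, or zero if there is none. All these variables are independent. Estimate $EY(1)$ by averaging

$$
\widehat\mu_V+W\widehat\alpha_U(Y-\widehat\mu_V) \tag{18}
$$

over the second half of the data.

Write $p_u=P(U=u)$, $p_v'=P(V=v)$, $e_u=P(W=1\mid U=u)$ and $\mu_v=E(Y\mid V=v,W=1)$. If $Q$ is Poisson with mean $\lambda$, then

$$
E\frac1{Q+1}=\frac{1-e^{-\lambda}}\lambda,\qquad E\frac1{(Q+1)^2}\le\frac1{\lambda^2}+\frac3{\lambda^3}.
$$

The inequality follows from $(k+1)^{-2}\le\{(k+1)(k+2)\}^{-1}+3\{(k+1)(k+2)(k+3)\}^{-1}$.

The counts $n_{u1}$ and $n_{u0}$ are independent Poisson variables with means $np_ue_u$ and $np_u(1-e_u)$. Positivity and the preceding formulas give

$$
|e_uE\widehat\alpha_u-1|\le e^{-\eta np_u},\qquad E\widehat\alpha_u^2\le C,\qquad \operatorname{Var}(\widehat\alpha_u)\le\frac C{np_u}.
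$$

When $np_u\le1$, the last two bounds follow directly from $\widehat\alpha_u\le1+n_{u0}$. Conditioning on the number of treated units at level $v$ gives

$$
|E\widehat\mu_v-\mu_v|\le e^{-\eta np_v'},\qquad E\widehat\mu_v^2\le1,\qquad \operatorname{Var}(\widehat\mu_v)\le\frac2{\eta np_v'}.
$$

By independence, (18) has bounded second moment. Sampling variation in the second half thus contributes at most $C/N$ to the risk.

Let $\Psi_1(X)=E\{Y(1)\mid X\}$. The bias given the training samples is

$$
\beta=E_X\big[\{\varphi(X)\widehat\alpha_U-1\}\{\Psi_1(X)-\widehat\mu_V\}\big].
$$

Its mean is obtained by replacing $\widehat\alpha$ and $\widehat\mu$ by their expectations. If $W\perp X\mid U$, then $\varphi(X)=e_U$, and

$$
|E\beta|\le2\sum_up_ue^{-\eta np_u}\le Ca/n.
$$

If $Y(1)\perp X\mid V$, then $\Psi_1(X)=\mu_V$, and similarly $|E\beta|\le Cb/n$.

Finally, $\beta$ is affine in each of the independent variables $\widehat\alpha_u$ and $\widehat\mu_v$. Their coefficients have $L^2$ norms at most $2p_u$ and $Cp_v'$, respectively. The Efron–Stein inequality gives

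$$
\operatorname{Var}(\beta)\le C\sum_up_u^2\operatorname{Var}(\widehat\alpha_u)+C\sum_v(p_v')^2\operatorname{Var}(\widehat\mu_v)\le C/n.
$$

Adding these contributions proves the theorem. ∎

## Appendix E. Proof of Theorem 5

Condition on the covariates and the selected triples. By Theorem 1, the variables $\varepsilon_l=G_l-\tau D_l$ are independent and symmetric. Given their absolute values, the nonzero ones have independent uniform signs. Hoeffding's inequality yields

$$
P\Big(\Big|\sum_l\varepsilon_l\Big|>z\|\varepsilon\|_2\Big)\le2e^{-z^2/2}=\alpha,
$$

which proves (a).

For (b), put $D_+=\sum_lD_l=\sum_lD_l^2$. If $t\in\mathcal C$, the triangle inequality gives

$$
|t-\tau|D_+\le\Big|\sum_l\varepsilon_l\Big|+z\|\varepsilon\|_2+z|t-\tau|\sqrt{D_+}.
$$

When $D_+\ge\eta^2T/2\ge4z^2$, it follows that

$$
|t-\tau|\le\frac4{\eta^2T}\Big(\Big|\sum_l\varepsilon_l\Big|+z\|\varepsilon\|_2\Big).
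$$

Apply (8) with $\pi=1$ and $\delta=0$, and use $E\|\varepsilon\|_2^2\le16T$. The conditional expected squared diameter of $\mathcal C\cap[-1,1]$ is then at most $C(1\wedge T^{-1})$. This bound also holds when $\eta^2T/2<4z^2$, because the diameter is at most 2. Inequality (7) proves (b).

Part (c) follows by applying the second statement of Result 2 to the priors of Appendices B.3 and B.4. ∎
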